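# Sharp rate and smoothness conditions for sensitivity analysis of principal ignorability

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitivity analysis for principal ignorability (PI) lets compliers and noncompliers differ in their conditional mean outcome under control. Nguyen, Stuart, Scharfstein and Ogburn proved asymptotic normality of influence function (IF) based estimators in such analyses. Their conditions require the principal score, and for most sensitivity parameters the outcome regression, to converge faster than $n^{-1/4}$. We obtain weaker conditions that are necessary as well as sufficient. They are stated in terms of the noncomplier mean $b$ and a rescaled odds of compliance $a$.

For the odds ratio, generalized odds ratio and mean ratio, only product conditions remain, and triple robustness is recovered. When the link between the two means is not fractional linear, exactly one more condition appears, an $n^{-1/6}$ rate for $b$. The standardized mean difference adds conditions on the within-stratum standard deviation. For each model we also find the exact Hölder smoothness needed for efficient estimation, with no smoothness assumed of the covariate density. In a randomized trial with $d$ covariates, the condition for the ratio parameters is $s_a+s_b>d/2$. Links that are not fractional linear also need $s_b>d/6$.

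## 1 Introduction

When only those assigned to a treatment can receive it, a study population consists of two principal strata [2]: compliers, who take the treatment when it is offered, and noncompliers, who do not. The control arm mixes the two, so the effect of assignment within a stratum is not identified by the design. Principal ignorability (PI) resolves this by giving both strata the same conditional mean outcome under control [3, 4]. The resulting IF-based estimator is triply robust, and its bias involves only products of errors in different nuisance functions [1, 5].

Because the data cannot confirm PI, Nguyen et al. [1] let the two means differ by an odds ratio (OR), a generalized odds ratio (GOR), a mean ratio (MR), or a standardized mean difference with equal variances (SMDe). Their guarantees are then weaker than under PI. Their consistency result needs a correct principal score model, and for the OR and GOR a correct outcome model too [1, Proposition 7]. Their asymptotic normality result needs up to three separate $n^{-1/4}$ rates in addition to product conditions [1, Proposition 13]. This paper determines how much of that cost is unavoidable.

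### 1.1 Our contribution

We compute the bias of the estimator in [1] exactly. It becomes simple when written in terms of the noncomplier mean $b$, a rescaled odds of compliance $a$ and, under SMDe, the within-stratum standard deviation $\sigma$. Three results follow.

1. We give rate conditions for efficiency that are implied by those of [1] and are strictly weaker. No estimator can improve on them using the same error bounds (Proposition 3).
2. For the OR, GOR and MR, we show how to learn either of $a$ and $b$ without a correct model for the other. This recovers the triple robustness available under PI (Proposition 4).
3. We find the exact smoothness threshold for efficient estimation, including the boundary case (Proposition 5).

The table lists the conditions that involve a single nuisance function. All other conditions involve pairs.

| Sensitivity model | Needed at rate $o(n^{-1/4})$ in [1] | Rate needed here | Smoothness needed here |
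|---|---|---|---|
| OR, GOR | principal score, control mean | none | none |
| MR | principal score | none | none |
| Links that are not fractional linear | not covered | $b$ at $o(n^{-1/6})$ in $L_3$ | $s_b>d/6$ |
| SMDe | principal score, control mean, control variance | $b$ at $o(n^{-1/6})$ in $L_3$, $\sigma$ at $o(n^{-1/4})$ | $s_b>d/6$, $s_\sigma>d/4$ |

### 1.2 Related work

The closest work is [1], whose estimands and IF-based estimator we retain. The MR model comes from Ding and Lu [4]. Chen, Harhay and Li [6] and Park, Lu and Yang [7] have recently developed sharp bounds under set-valued sensitivity models. Their estimands differ from ours. The inference in [7] again assumes a consistent principal score and an $n^{-1/4}$ rate for it.

It is known that double robustness depends on the parametrization [11]. Under the OR, our nuisance functions are equivalent to Chen's baseline functions [8], which Tchetgen Tchetgen, Robins and Rotnitzky [9] used for doubly robust estimation of an odds ratio. There the two variables are observed together. Here compliance type and the outcome under control never are. Product remainders are studied in general in [10]. Our formulation of optimal rate conditions is the structure-agnostic one of [12, 13].

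For smooth integral functionals, the classical smoothness threshold is $d/4$ [14]. For the bilinear functionals of missing data theory, higher-order IFs give efficiency when two smoothness indices sum to more than $d/2$ [15, 16], even with a rough covariate density [17]. Chernozhukov and Shi [18] develop higher-order corrections for nonlinear functionals of regressions, which leave a squared approximation error. These results do not yield Proposition 5, where both regressions entering a nonlinear functional may be much rougher than $d/4$.

We borrow doubly robust pseudo-outcomes [21], the generalized jackknife [19] in its subsample form [20], and the method of comparing two mixtures [14, 16].

Section 2 sets up the problem and Section 3 gives the exact remainders. Sections 4 and 5 treat rate and smoothness conditions. Section 6 works through an example and Section 7 discusses limitations. All proofs are in the Appendix.

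## 2 Setting, estimands, and sensitivity assumptions

### 2.1 Setting and estimands

Write $X$ for covariates, $Z\in\{0,1\}$ for assignment, $C\in\{0,1\}$ for being a complier, and $Y_0,Y_1$ for the potential outcomes. The data are $n$ independent copies of $O=(X,Z,ZC,Y)$. As in [1], we assume

- **A0 (consistency):** $Y=ZY_1+(1-Z)Y_0$, and the treatment received is $ZC$.
- **A1 (ignorable assignment):** $Z\perp(C,Y_0,Y_1)\mid X$.
- **A2 (positivity):** $0<\mathrm P(Z=1\mid X)<1$.

Fix a stratum $c\in\{0,1\}$. Suppressing the argument $X$, let

$$e=\mathrm P(Z=1\mid X),\qquad \pi=\pi_1=1-\pi_0=\mathrm P(C=1\mid X),\qquad \mu_0=\mathrm E[Y\mid X,Z=0],$$

$$m=\mathrm E[Y_1\mid X,C=c],\qquad \mu_{0c'}=\mathrm E[Y_0\mid X,C=c']\quad(c'=0,1).$$

The estimand is the complier or noncomplier average causal effect

$$\Delta_c=\mathrm E[Y_1-Y_0\mid C=c]=\frac{\mathrm E[\pi_c(m-\mu_{0c})]}{\mathrm E[\pi_c]}.$$

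A0–A2 identify $e$, $\pi$, $m$ and the mixture $\mu_0=\pi\mu_{01}+(1-\pi)\mu_{00}$.

### 2.2 Sensitivity assumptions and nuisance functions

By A4 we mean either of the following.

- **A4-T (link):** $\mu_{01}=T(\mu_{00})$, where $T$ is a known real analytic function with $T'>0$ on an open interval $I$.
- **A4-SMDe:** the two strata have a common conditional standard deviation $\sigma=\sigma(X)$ of $Y_0$, and $\mu_{01}-\mu_{00}=\eta\sigma$ for a known $\eta\ne0$.

A link is *fractional linear* if

$$T(t)=\frac{q_1t+q_2}{q_3t+q_4},\qquad q_1q_4-q_2q_3=1,\qquad q_3t+q_4>0\text{ on }I.\tag{1}$$

The MR link $\rho t$ and the OR link $\rho t/[1+(\rho-1)t]$ have this form. So does the GOR link, which is the OR link for a rescaled outcome. The proportional hazards link $1-(1-t)^\rho$ with $\rho\neq1$ does not. Set $\kappa=0$ for a fractional linear link, and $\kappa=1$ for any other link and for SMDe.

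Our nuisance functions are

$$b=\mu_{00},\qquad a=\frac{\pi}{1-\pi}\times\begin{cases}\sqrt{T'(b)}&\text{under A4-T},\\ \exp\{-\eta b/(2\sigma)\}&\text{under A4-SMDe}.\end{cases}\tag{2}$$

For a binary outcome under the OR, $a/\sqrt\rho$ is the odds of being a complier given $X$ and $Y_0=0$.

Under A4-T put $\vartheta=(a,b)$ and $W=Y$. Under A4-SMDe put $\vartheta=(a,b,\sigma)$ and $W=(Y,Y^2)$. Let $\theta=(e,m,\vartheta)$, with components $\theta_j$. Terms involving $\sigma$ are always omitted under A4-T.

With $M=\mathrm E[W\mid X,Z=0]$, the observable regressions $(\pi,M)$ are a known function $\Gamma(\vartheta)$. This map is an analytic diffeomorphism onto an open set. Under A4-T the reason is that $M=\pi T(b)+(1-\pi)b$ has positive derivative in $b$ at fixed $\pi$. Under A4-SMDe the reason is that

$$\mu_0=b+\pi\eta\sigma,\qquad \mathrm{var}(Y\mid X,Z=0)=\sigma^2[1+\eta^2\pi(1-\pi)].$$

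Hence $\pi_c\mu_{0c}=G_c(\pi,M)$ for a known analytic function $G_c$, and $G_0+G_1=\mu_0$.

We also assume

- **A5 (boundedness):** outcomes lie in a fixed bounded set, and $\theta(X)$ lies in a fixed box $\mathcal K$. The box is a product of nondegenerate compact intervals within the domain $0<e<1$, $a>0$, $\sigma>0$ and, under A4-T, $b\in I$.

Nuisance estimates in Section 4 are truncated to $\mathcal K$. The necessity statements, and only those, use

- **A6 (nontrivial model):** under A4-T, $T$ is not the identity, and the values of $m$, $b$ and $T(b)$ on $\mathcal K$ lie strictly between two points of the outcome set. Under A4-SMDe, the outcome set is a sufficiently large interval.

A6 allows binary outcomes under A4-T. The symbol $\lesssim$ hides constants that depend only on the model specification.

### 2.3 The IF-based estimator

Hats denote evaluation at a working value $\hat\theta$. Define

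$$V(O;\hat\theta)=\Big(\frac{Z(C-\hat\pi)}{\hat e},\ \frac{(1-Z)(W-\hat M)}{1-\hat e}\Big),\qquad D(O;\hat\theta)=\hat\pi_c+\frac Z{\hat e}[\mathrm I(C=c)-\hat\pi_c],$$

$$N(O;\hat\theta)=\hat\pi_c\hat m+\frac Z{\hat e}[\mathrm I(C=c)Y-\hat\pi_c\hat m]-G_c(\hat\Gamma)-\nabla G_c(\hat\Gamma)\cdot V(O;\hat\theta).$$

For the models in [1], $\hat\Delta_{\rm IF}=\mathrm P_nN(O;\hat\theta)/\mathrm P_nD(O;\hat\theta)$ is the IF-based estimator given there, evaluated at the regression estimates $\Gamma(\hat\vartheta)$. The nonparametric IF is

$$\varphi(O)=[N(O;\theta)-\Delta_cD(O;\theta)]/\mathrm E[\pi_c].$$

We call an estimator $\hat\Delta$ *efficient over* classes of laws $\mathcal P_n$ if $\hat\Delta-\Delta_c=\mathrm P_n\varphi+o_p(n^{-1/2})$ uniformly over $\mathcal P_n$.

## 3 Exact remainders

Taking conditional expectations gives

$$\mathrm E[D(O;\hat\theta)\mid X]-\pi_c=\frac{e-\hat e}{\hat e}(\pi_c-\hat\pi_c),\tag{3}$$

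$$\begin{aligned}\mathrm E[N(O;\hat\theta)\mid X]-\pi_c(m-\mu_{0c})={}&\frac{e-\hat e}{\hat e}\big[\pi_cm-\hat\pi_c\hat m-\partial_\pi G_c(\hat\Gamma)(\pi-\hat\pi)\big]\\&+\frac{e-\hat e}{1-\hat e}\,\partial_MG_c(\hat\Gamma)\cdot(M-\hat M)+(-1)^cR,\end{aligned}\tag{4}$$

where

$$R=G_1(\hat\Gamma)+\nabla G_1(\hat\Gamma)\cdot(\Gamma-\hat\Gamma)-G_1(\Gamma).$$

The $n^{-1/4}$ conditions of [1] come from bounding $R$. We evaluate it instead. Appendix B has the proofs for this section.

### 3.1 Ratio-type parameters and general links

Let $S=T'''/T'-\tfrac32(T''/T')^2$ be the Schwarzian derivative of $T$.

**Proposition 1 (Link-based remainder).** *Under A4-T,*

$$R=\frac{(1-\pi)(1-\hat\pi)\sqrt{T'(\hat b)}}{\hat\pi T'(\hat b)+1-\hat\pi}\,(\hat b-b)(a\Lambda-\hat a),\qquad \Lambda=\frac{T(\hat b)-T(b)}{(\hat b-b)\sqrt{T'(b)T'(\hat b)}},\tag{5}$$

*with $\Lambda=1$ when $b=\hat b$. If $T$ is fractional linear, then $\Lambda\equiv1$. Otherwise $S\not\equiv0$ and*

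$$\Lambda=1-\tfrac1{12}S(\hat b)(b-\hat b)^2+O(|b-\hat b|^3).$$

*Remark 1 (Why these nuisance functions).* By (5), the Hessian of $G_1$ is a nonzero multiple of the quadratic form $da\,db$. Any smooth parametrization whose remainder has no squared errors must therefore have the same coordinate curves as $(a,b)$. In classical terms, these are the asymptotic curves of the graph of $G_1$. Expanding $da\,db$ in $d\pi$ and $d\mu_0$ produces the squares found in [1].

### 3.2 The difference-type parameter

**Proposition 2 (SMDe-based remainder).** *Under A4-SMDe, put $t=b-\hat b$, $y=\sigma-\hat\sigma$, $w=\hat\pi(1-\hat\pi)$ and $g=\eta/(2\hat\sigma)$. Then*

$$(1+\eta^2w)R=-(\pi-\hat\pi)\big[t+(1-\hat\pi)\eta y\big]+wg\big[t^2+2\pi\eta ty+(1+\pi\eta^2)y^2\big].\tag{6}$$

The exponential factor in (2) is chosen so that the $t^2$ terms in (6) cancel. Writing $\delta_j=|\hat\theta_j-\theta_j|$, we obtain one bound for all the models.

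**Corollary 1 (Conditional bias).** *For $\theta$ and $\hat\theta$ in any fixed compact box in the domain, the biases (3) and (4) are bounded in absolute value by a constant times*

$$\delta_e(\delta_m+\delta_a+\delta_b+\delta_\sigma)+\delta_a\delta_b+\kappa\,\delta_b^3+\delta_\sigma(\delta_a+\delta_b+\delta_\sigma).\tag{7}$$

## 4 Rate conditions for nonparametric estimation

### 4.1 Necessary and sufficient conditions

For bounded nonnegative sequences $r_j$ and $p\in[2,\infty]$, define

$$\varepsilon_p=r_e(r_m+r_a+r_b+r_\sigma)+r_ar_b+\kappa\,r_b^{\min(p,3)}+r_\sigma(r_a+r_b+r_\sigma).$$

**Proposition 3 (Sharp rate conditions).** *Assume A0–A2, A4 and A5.*

*(i) Suppose $\hat\theta$ is independent of the sample, $\|\hat\theta_j-\theta_j\|_p=O_p(r_j)$ for every $j$, and $\varepsilon_p\to0$. Then*

$$\hat\Delta_{\rm IF}-\Delta_c=\mathrm P_n\varphi+O_p\big(\varepsilon_p+n^{-1/2}\max\nolimits_jr_j+n^{-1}\big).\tag{8}$$

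*(ii) Under A6 there is a constant working value $\theta^\circ\in\mathcal K$ with the following property. Let every $r_j\to0$, with $r_j\ge n^{-1/2}$ for $j\ne e$. Let $\mathcal P_n$ contain all laws that satisfy the assumptions, have $X\in[0,1]^d$, and obey $\|\theta_j-\theta_j^\circ\|_p\le r_j$ for every $j$. Then an estimator efficient over $\mathcal P_n$ exists if and only if $\varepsilon_p=o(n^{-1/2})$.*

*Moreover, for large $n$, every estimator has error $\gtrsim\min\{\varepsilon_p,\min_{j\ne e}r_j\}$ with probability at least $1/3$ at some law in $\mathcal P_n$.*

Part (i) is proved in Appendix C and part (ii) in Appendix E. Cross-fitting can replace the independent sample, by applying the proof to each fold.

*Remark 2 (Comparison with the earlier conditions).* For estimates that respect A5, the conditions of [1, Proposition 13] imply $\varepsilon_2=o(n^{-1/2})$. Indeed, $\Gamma^{-1}$ is Lipschitz on compact sets, so the errors in $\vartheta$ are bounded by those in the regressions. Under the MR one also uses that $a$ is a function of $\pi$ alone. The converse fails, since an error in $a$ that vanishes arbitrarily slowly passes into both $\pi$ and $\mu_0$, yet $\varepsilon_2$ contains no $r_a^2$.

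### 4.2 Learning $a$ and $b$ separately

Neither $a$ nor $b$ is an observable regression, and inverting $\Gamma$ at regression estimates would generally give both the worse of two rates. The following procedure avoids this under A4-T.

Let $\mathcal A$ and $\mathcal B$ be finite sets of candidates for $a$ and $b$, with values in the corresponding sides of $\mathcal K$. They may depend on $n$. Nets of working models are the main example. Use two training samples of size proportional to $n$.

*Step 1.* On the first sample, obtain $\hat e$ and $\hat m$ by any method. Also choose $\bar\vartheta\in\mathcal A\times\mathcal B$ to minimize the average of

$$Z[C-\pi(\bar\vartheta)]^2+(1-Z)[Y-M(\bar\vartheta)]^2.$$

*Step 2.* On the second sample, form $(\tilde C,\tilde Y)=\Gamma(\bar\vartheta)+V(O;\hat e,\bar\vartheta)$. Choose $\hat b\in\mathcal B$ to minimize the average of $\ell_b(\hat b(X))$, where

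$$\ell_b(t)=\tilde C\int^tT(u)\,du+(1-\tilde C)t^2/2-\tilde Yt.$$

If $T$ has the form (1), choose $\hat a\in\mathcal A$ in the same way using

$$\ell_a(t)=(1-\tilde C)(t^2/2+q_4t)-\tilde C(\log t+q_1t)+q_3\tilde Yt.$$

Otherwise take $\hat a=\bar a$.

**Proposition 4 (Separate learning and triple robustness).** *Assume A0–A2, A4-T and A5. Let $\hat e$ and $\hat m$ have $L_2$ errors $O_p(r_e)$ and $O_p(r_m)$, and set*

$$r_a=\min_{f\in\mathcal A}\|f-a\|_2+\sqrt{\frac{\log(2|\mathcal A|)}n},\qquad r_b=\min_{f\in\mathcal B}\|f-b\|_2+\sqrt{\frac{\log(2|\mathcal B|)}n}.$$

*If these sequences are bounded and $\varepsilon_2\to0$, then (8) holds with $p=2$. In particular, under the OR, GOR or MR, $\hat\Delta_{\rm IF}$ is consistent in each of three cases:*

1. *$r_e,r_a\to0$;*
2. *$r_e,r_b\to0$;*
3. *$r_a,r_b,r_m\to0$.*

These are the three cases available under PI [1, Proposition 4], with $(a,b)$ in place of $(\pi,\mu_0)$. A correct parametric model that is Lipschitz in a compact parameter gives a rate $O(\sqrt{\log n/n})$ on a grid of mesh $1/n$.

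One may also add to $\mathcal A$ and $\mathcal B$ the functions implied by independently fitted regressions for $\pi$ and $\mu_0$. The estimator then keeps the guarantees of [1, Proposition 7] as well.

## 5 Smoothness conditions for efficient estimation

Proposition 3 uses only error bounds. More is possible when smoothness is known.

Fix $L>1$ and indices $s_j>0$. Let $\mathcal H$ consist of the laws that satisfy A0–A2, A4, A5 and the following two conditions.

- $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$.
- Each $\theta_j$ is $s_j$-Hölder. That is, its derivatives of orders $1,\dots,\lceil s_j\rceil-1$ are bounded by $L$, and those of order $\lceil s_j\rceil-1$ are Hölder continuous with constant $L$ and exponent $s_j-\lceil s_j\rceil+1$.

Let $s_*$ be the smallest of the numbers

$$s_e+s_j\ \ (j\ne e),\qquad s_a+s_b,\qquad 3s_b\ \ (\text{if }\kappa=1),\qquad s_\sigma+s_j\ \ (j=a,b,\sigma;\text{ under SMDe}).$$

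**Proposition 5 (Exact smoothness threshold).**

*(i) If $s_*>d/2$, there is an estimator that is efficient over $\mathcal H$.*

*(ii) If $s_*\le d/2$ and A6 holds, there is none. In that case, for large $n$, every estimator has error $\gtrsim n^{-2s_*/(d+2s_*)}$ with probability at least $1/3$ at some law in $\mathcal H$.*

*In a trial with a known constant propensity score, both statements hold with the terms $s_e+s_j$ removed.*

The estimator divides $[0,1]^d$ into slightly fewer than $n$ cubes. Within each cube it fits polynomials to $e$ and $m$, fits polynomials to $\vartheta$ by a fixed number of Newton steps, and averages $(N,D)$. A jackknife of fixed order then removes the bias caused by the small within-cube samples. Appendix D gives the construction and proves (i). Appendix E proves (ii).

## 6 Illustration

Take a binary outcome, a known propensity score and a sensitivity OR of $4$. Suppose that at some covariate value $\pi=1/2$ and $b=1/5$. Then $\mu_{01}=1/2$, $\mu_0=7/20$, $a=5/4$ and $G_1=1/4$.

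An analyst with the correct $\hat a=5/4$ but the wrong $\hat b=1/2$ uses $\hat\pi=25/41$ and $\hat\mu_0=28/41$. Both regressions are wrong, and the plug-in value $G_1(\hat\Gamma)=20/41$ is nearly twice the truth. Yet the IF correction is exact:

$$\frac{20}{41}+\frac{13}{20}\Big(\frac12-\frac{25}{41}\Big)+\frac12\Big(\frac7{20}-\frac{28}{41}\Big)=\frac14.$$

In the same model, $\pi$ and $\mu_0$ are generally only as smooth as the rougher of $a$ and $b$. At the usual regression rate $n^{-s/(2s+d)}$, the conditions of [1] thus require $\min(s_a,s_b)>d/2$. Proposition 5 requires only $s_a+s_b>d/2$, so either index may be arbitrarily close to zero.

## 7 Discussion

For the three ratio parameters of [1], the robustness and rate conditions have the same form as under PI. Links that are not fractional linear carry an extra cubic term, governed by the Schwarzian derivative. Under SMDe, the only nuisance function whose error enters (7) as a square is $\sigma$.

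The functions $a$, $b$ and $\sigma$ depend on the sensitivity parameter, so they must be refitted for each value, a cost that [1] avoids. If the aim is to cover the true effect with the union of confidence intervals over a range, the conditions are needed only at the true value in that range.

Our necessity statements are minimax statements for classes defined through these nuisance functions, and other structural assumptions can lead to other conditions. We assume bounded outcomes. The estimator of Section 5 uses the smoothness indices, and we have not studied its finite-sample behavior. Below the threshold we prove a lower bound, but do not claim that it is the minimax rate.

# APPENDIX

## A Some lemmas

These three lemmas are versions of standard tools. We prove them in the form needed here.

**Lemma 1 (Jackknife for nested means).** *Let $f_j(o;t_1,\dots,t_{j-1})$, $j=1,\dots,J$, be measurable vector-valued functions that are smooth in $t$. Suppose each $f_j$ and each of its $t$-derivatives is bounded uniformly in $(o,t)$. For a law $P$, set*

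$$t_j(P)=Pf_j(\cdot\,;t_1(P),\dots,t_{j-1}(P)),\qquad \Psi(P)=t_J(P).$$

*Let $\psi_P(o)$ be the derivative of $\Psi$ at $P$ along the segment toward the point mass at $o$. For fixed $K\ge1$ and any $k\ge K$, there is an estimator $\hat\Psi$ based on $k$ independent draws such that $\varrho=\hat\Psi-\Psi(P)-P_k\psi_P$ satisfies*

$$|\mathrm E\varrho|\lesssim k^{-K},\qquad \mathrm E|\varrho|^2\lesssim k^{-2},$$

*uniformly in $P$.*

**Lemma 2 (Oracle inequality).** *Let $\ell(t;O)$ be uniformly Lipschitz in $t$ on a compact set containing the values of $f^\circ$ and of a finite class $\mathcal F$. Write $x=|t-f^\circ(X)|$. Suppose that for constants $c_1,c_2>0$ and a function $\zeta\ge0$,*

$$c_1x^2-\zeta(X)x\le \mathrm E[\ell(t;O)-\ell(f^\circ(X);O)\mid X]\le c_2x^2+\zeta(X)x.$$

*Then the empirical risk minimizer over $\mathcal F$ satisfies*

$$\|\hat f-f^\circ\|_2=O_p\Big(\min_{f\in\mathcal F}\|f-f^\circ\|_2+\sqrt{\log(2|\mathcal F|)/n}+\|\zeta\|_2\Big).$$

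**Lemma 3 (Two priors).** *Let $\Delta_+,\Delta_-$ be numbers depending on $n$, with $\gamma_n=|\Delta_+-\Delta_-|>0$. Suppose that under priors $\Pi_\pm$, with probability tending to one, the law lies in $\mathcal P_n$ and has $|\Delta_c-\Delta_\pm|\le\gamma_n/4$. Let $\mathrm{TV}_n$ be the total variation distance between the two mixture laws of the sample.*

*(i) If $\mathrm{TV}_n\le1/4$, then for large $n$ every estimator errs by at least $\gamma_n/4$ with probability at least $1/3$ at some law in $\mathcal P_n$.*

*(ii) Suppose that, on the supports of the priors, $\varphi$ is uniformly bounded and its variance lies in $[v_0,v_1]\subset(0,\infty)$. If an estimator is efficient over $\mathcal P_n$ and $\sqrt n\gamma_n\ge\gamma>0$, then $\liminf\mathrm{TV}_n\ge\mathrm P(|\mathrm N(0,v_1)|\le\gamma/4)$.*

**Proof of Lemma 1.** Put $\Xi=P_k-P$ and $P_x=P+x\Xi$ for $x\in[0,1]$. Differentiation in $x$ gives

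$$\dot t_j=\Xi f_j+\sum_{i<j}(P_x\partial_{t_i}f_j)\dot t_i.\tag{9}$$

By induction, the $l$th derivative of $\Psi(P_x)$ is a sum of boundedly many products. Each product has exactly $l$ factors of the form $\Xi\partial^\alpha f_j$. Its other factors have the form $P_x\partial^\alpha f_j$ and are bounded.

The arguments $t$ stay in a fixed ball. By Hoeffding's inequality and the Sobolev embedding on that ball, $\sup_t|\Xi\partial^\alpha f_j|$ has $q$th moment $O(k^{-q/2})$ for every $q$. A first-order Taylor expansion therefore gives

$$\mathrm E|\Psi(P_k)-\Psi(P)-P_k\psi_P|^2\lesssim k^{-2}.\tag{10}$$

Now expand to order $2K-1$ at $x=0$. The remainder has mean $O(k^{-K})$. Every other nonconstant term is a bounded multiple of a product of centered sample means. By the moment–cumulant formula, its mean is a polynomial in $1/k$ with bounded coefficients and no constant term. Hence, with $c_i(P)$ free of $k$,

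$$\mathrm E\Psi(P_k)=\Psi(P)+\sum_{i=1}^{K-1}c_i(P)k^{-i}+O(k^{-K}).\tag{11}$$

For $l=1,\dots,K$, let $U_l$ be the average of $\Psi$ over the empirical laws of all subsamples of size $l\lfloor k/K\rfloor$. Solve the Vandermonde system $\sum_l\lambda_ll^{-i}=\mathrm I(i=0)$, $0\le i<K$, and set $\hat\Psi=\sum_l\lambda_lU_l$.

The bias bound follows from (11). Subsample means of $\psi_P$ average to $P_k\psi_P$, so the second bound follows from (10) and Minkowski's inequality. ∎

**Proof of Lemma 2.** Write $x_f=\|f-f^\circ\|_2$ and $u^2=[\log(2|\mathcal F|)+z]/n$. Apply Bernstein's inequality and a union bound. With probability at least $1-\exp(-z)$, the empirical and population excess risks of every $f$ differ by $O(ux_f+u^2)$. Comparing $\hat f$ with any $f\in\mathcal F$ on this event gives

$$x_{\hat f}^2\lesssim x_f^2+(u+\|\zeta\|_2)(x_{\hat f}+x_f)+u^2.$$

Thus $x_{\hat f}\lesssim x_f+u+\|\zeta\|_2$. ∎

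**Proof of Lemma 3.** Test between the priors by comparing the estimator with $(\Delta_++\Delta_-)/2$. The two error probabilities sum to at least $1-\mathrm{TV}_n$. Outside events of vanishing prior probability, a testing error implies an estimation error of at least $\gamma_n/4$. This proves (i).

For an efficient estimator, the Berry–Esseen theorem bounds each error probability by $\mathrm P(\mathrm N(0,v_1)>\gamma/4)+o(1)$. This proves (ii). ∎

## B Proofs for Section 3 – Exact remainders

Both propositions use the same fact. Hold $b$, and $\sigma$ if present, at their working values and vary $\pi$. Then $M$ and $G_1=\pi\hat\mu_{01}$ are affine in $\pi$. Write $\hat M(\pi)$ for the resulting value of $M$. The tangent plane of $G_1$ at $\hat\Gamma$ contains this segment, so

$$R=\pi(\hat\mu_{01}-\mu_{01})+\lambda\cdot[M-\hat M(\pi)],\qquad \lambda=\partial_MG_1(\hat\Gamma).\tag{12}$$

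**Proof of Proposition 1.** Differentiating at fixed $\pi$ gives $\lambda=\hat\pi T'(\hat b)/[\hat\pi T'(\hat b)+1-\hat\pi]$. Equation (12) becomes

$$R=(1-\lambda)\pi[T(\hat b)-T(b)]-\lambda(1-\pi)(\hat b-b).$$

Substitute $T(\hat b)-T(b)=\Lambda\sqrt{T'(b)T'(\hat b)}\,(\hat b-b)$, the identity $\pi\sqrt{T'(b)}=a(1-\pi)$, and its hatted version. This gives (5).

Under (1), let $q(t)=q_3t+q_4$. Then $T'=q^{-2}$ and $T(\hat b)-T(b)=(\hat b-b)/[q(b)q(\hat b)]$, so $\Lambda=1$.

For a general link, put $\hat b-b=2x$ and evaluate derivatives at the midpoint of $b$ and $\hat b$. Then

$$\frac{T(\hat b)-T(b)}{\hat b-b}=T'+\frac{T'''}6x^2+O(x^4),\qquad \sqrt{T'(b)T'(\hat b)}=T'+\frac12\Big(T'''-\frac{T''^2}{T'}\Big)x^2+O(x^4).$$

Their ratio is $1-Sx^2/3+O(x^4)$, which gives the stated expansion.

Finally, $(T'^{-1/2})''=-\tfrac12S\,T'^{-1/2}$. If $S\equiv0$, then $T'^{-1/2}$ is affine and $T$ is fractional linear. ∎

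**Proof of Proposition 2.** Here $M=(\pi\mu_{01}+(1-\pi)b,\ \pi\mu_{01}^2+(1-\pi)b^2+\sigma^2)$. Put

$$x=\mu_{01}-\hat\mu_{01}=t+\eta y,\qquad \alpha_1=\lambda_1+2\lambda_2\hat\mu_{01}-1,\qquad \alpha_0=\lambda_1+2\lambda_2\hat b.$$

Then (12) reads

$$R=\alpha_1\pi x+\alpha_0(1-\pi)t+2\lambda_2\hat\sigma y+\lambda_2[\pi x^2+(1-\pi)t^2+y^2].$$

By tangency, the terms linear in $(t,y)$ vanish at $\pi=\hat\pi$. Thus $\alpha_1\hat\pi+\alpha_0(1-\hat\pi)=0$ and $\alpha_1\hat\pi\eta+2\lambda_2\hat\sigma=0$. By definition, $\alpha_1-\alpha_0=2\lambda_2\eta\hat\sigma-1$. These three equations give

$$(\alpha_1,\alpha_0,\lambda_2)=\frac{(-(1-\hat\pi),\ \hat\pi,\ wg)}{1+\eta^2w}.\tag{13}$$

At a general $\pi$ the linear terms equal $(\pi-\hat\pi)(\alpha_1x-\alpha_0t)$, and (6) follows. ∎

**Proof of Corollary 1.** The terms of (3) and (4) that contain $e-\hat e$ are bounded by a constant times the first term of (7). Under A4-T, (5) gives $|R|\lesssim\delta_a\delta_b+\kappa\delta_b^3$.

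Under A4-SMDe, $\operatorname{logit}\pi=\log a+\eta b/(2\sigma)$, so

$$\pi-\hat\pi=wgt+O(\delta_a+\delta_\sigma+t^2).$$

Substitution in (6) cancels $wgt^2$ and leaves terms bounded by (7). ∎

## C Proofs for Section 4 – Sufficiency of the rate conditions

**Proof of Proposition 3(i).** Let $f_\theta=(N(\cdot\,;\theta),D(\cdot\,;\theta))$ and condition on $\hat\theta$. We have

$$\mathrm P_nf_{\hat\theta}-\mathrm P_nf_\theta=(\mathrm P_n-\mathrm P)(f_{\hat\theta}-f_\theta)+\mathrm P(f_{\hat\theta}-f_\theta).$$

By A5, $f_\theta$ is uniformly Lipschitz in $\theta$. Chebyshev's inequality makes the first term $O_p(n^{-1/2}\max_jr_j)$. The second is $O_p(\varepsilon_p)$ by Corollary 1, the Cauchy–Schwarz inequality, and $\mathrm E\delta_b^3\lesssim\|\delta_b\|_p^{\min(p,3)}$.

Since $\mathrm E\pi_c$ is bounded away from zero, the ratio of the two coordinates is Lipschitz near $\mathrm Pf_\theta$. At $\mathrm P_nf_\theta$ this ratio equals $\Delta_c+\mathrm P_n\varphi+O_p(n^{-1})$. This proves (8).

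All the bounds are uniform. Taking $\hat\theta=\theta^\circ$ therefore also proves sufficiency in part (ii). ∎

**Proof of Proposition 4.** In Step 1 the conditional excess risk at $t$ is

$$e[\pi(t)-\pi]^2+(1-e)[M(t)-M]^2\asymp|t-\vartheta|^2.$$

Lemma 2 gives $\|\bar\vartheta-\vartheta\|_2=O_p(r_a+r_b)$.

Condition on the first sample. Then

$$\big|\mathrm E[(\tilde C,\tilde Y)\mid X]-(\pi,\mu_0)\big|\lesssim|\hat e-e|\,|\bar\vartheta-\vartheta|.\tag{14}$$

Both factors are bounded, so the right side has $L_2$ norm $O_p(r_0)$, where $r_0=\min(r_e,r_a+r_b)$.

Replace $(\tilde C,\tilde Y)$ by $(\pi,\mu_0)$ in the losses. The derivative of $\ell_b$ becomes $\pi T(t)+(1-\pi)t-\mu_0$. It vanishes at $b$ and has slope $\pi T'(t)+1-\pi\asymp1$.

Under (1) we have $\pi=(1-\pi)a(q_3b+q_4)$ and $\mu_0=(1-\pi)[b+a(q_1b+q_2)]$. Substituting these and using $q_1q_4-q_2q_3=1$ shows that

$$(1-\pi)(a+q_4)-\pi(1/a+q_1)+q_3\mu_0=0.\tag{15}$$

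So the derivative of $\ell_a$ vanishes at $a$. Its slope is $1-\pi+\pi/t^2\asymp1$.

Both losses are affine in $(\tilde C,\tilde Y)$. Lemma 2 therefore applies with $\zeta$ a multiple of the right side of (14). It gives $\|\hat b-b\|_2=O_p(r_b+r_0)$ and, when $\kappa=0$, $\|\hat a-a\|_2=O_p(r_a+r_0)$. When $\kappa=1$, Step 1 gives $\|\hat a-a\|_2=O_p(r_a+r_b)$.

Finally, $r_0^2$, $r_0(r_a+r_b)$ and $r_er_0$ are each at most $r_e(r_a+r_b)$. Inserting the error bounds in Proposition 3(i) yields (8) with the stated $\varepsilon_2$. ∎

## D Proof for Section 5 – An efficient estimator above the threshold

**Proof of Proposition 5(i).** Choose $\nu>0$ with $(1-\nu)s_*/d>1/2$. Partition $[0,1]^d$ into cubes $Q$ of side $h\asymp n^{-(1-\nu)/d}$. Then $h^{s_*}=o(n^{-1/2})$.

*Part 1: A functional of the law within a cube.* Let $P_Q$ be the law of $O$ given $X\in Q$. Let $\mathrm{LS}$ denote population least squares regression, under $P_Q$, on polynomials in $X$ of degree at most $\lceil\max_js_j\rceil$.

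After rescaling $Q$ to the unit cube, the Gram matrix has eigenvalues bounded above and away from zero. Thus $\mathrm{LS}$ is uniformly bounded in the supremum norm. It reproduces polynomials, so it approximates an $s_j$-Hölder function to within $O(h^{s_j})$.

Let $e^*=\mathrm{LS}(Z)$, and let $m^*$ be the corresponding regression of $Y$ among units with $Z=1$ and $C=c$. Their errors on $Q$ are $O(h^{s_e})$ and $O(h^{s_m})$. Define

$$\vartheta^{(0)}=\Gamma^{-1}\Big(\frac{P_Q[ZC]}{P_Q[Z]},\frac{P_Q[(1-Z)W]}{P_Q[1-Z]}\Big),$$

$$\vartheta^{(l+1)}=\mathrm{LS}\big[\vartheta^{(l)}+\Gamma'(\vartheta^{(l)})^{-1}V(O;e^*,\vartheta^{(l)})\big],\tag{16}$$

where $\Gamma'$ is the Jacobian. Stop after a fixed number of steps, determined in Part 2. Call the resulting nuisance vector $\theta^*$, and set $\Psi_Q=P_Qf_{\theta^*}$, with $f$ as in Appendix C.

*Part 2: Approximation error.* Let

$$H(\hat\vartheta,\vartheta)=\hat\vartheta+\Gamma'(\hat\vartheta)^{-1}[\Gamma(\vartheta)-\Gamma(\hat\vartheta)]-\vartheta.$$

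This function and its first derivatives vanish on the diagonal.

If $b=\hat b$ and $\sigma=\hat\sigma$, then $\Gamma-\hat\Gamma$ is parallel to $\partial_a\Gamma(\hat\vartheta)$, because $\Gamma$ traces a line as $a$ varies. The $b$ and $\sigma$ components of $H$ then vanish. If $\kappa=0$, (15) shows that $\Gamma$ also traces a line as $b$ varies. In that case the $a$ component vanishes when $a=\hat a$.

Put $A=\delta_a$ and $B=\delta_b+\delta_\sigma$. The mean value theorem gives

$$|H_b|+|H_\sigma|\lesssim B(A+B),\qquad |H_a|\lesssim A(A+B)+\kappa B^2.\tag{17}$$

Let $A_l$, $B_l$ and $\Sigma_l$ be the suprema over $Q$ of $A$, $B$ and $\delta_\sigma$ at $\vartheta^{(l)}$, and let $E_l=A_l+B_l$. The bracket in (16) has conditional mean $\vartheta+H(\vartheta^{(l)},\vartheta)+O(h^{s_e}E_l)$. Therefore

$$\|\vartheta^{(l+1)}_j-\vartheta_j\|_\infty\lesssim h^{s_j}+\|H_j\|_\infty+h^{s_e}E_l.\tag{18}$$

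Put $s_B=\min(s_b,s_\sigma)$, $s=\min(s_a,s_B)$ and $s_0=\min(1,s,s_e)$. Initially $E_0\lesssim h^{s_0}$. By induction, (17) and (18) give $E_l\lesssim h^s+h^{(l+1)s_0}$. So for small $h$ the iterates remain in a slightly enlarged box, and $E_l\lesssim h^s$ after boundedly many steps.

From then on, with $\tau=h^{s_e+s}\le h^{s_*}$,

$$\begin{aligned}B_{l+1}&\lesssim h^{s_B}+\tau+h^sB_l,\\ A_{l+1}&\lesssim h^{s_a}+\tau+h^sA_l+\kappa B_l^2,\\ \Sigma_{l+1}&\lesssim h^{s_\sigma}+\tau+B_l(A_l+B_l).\end{aligned}$$

Iterate the first inequality, then the second, and then apply the third. After boundedly many further steps, the errors are at most constant multiples of

$$\bar B=h^{s_B}+\tau,\qquad \bar A=h^{s_a}+\tau+\kappa\bar B^2,\qquad \bar\Sigma=h^{s_\sigma}+\tau+\bar B(\bar A+\bar B).$$

The definition of $s_*$ gives, in turn, $\kappa\bar B^3\lesssim h^{s_*}$ and $\bar A\bar B\lesssim h^{s_*}$. Under SMDe it then gives $\bar\Sigma\bar B\lesssim h^{s_*}$. These bounds cover the terms of (7) without $\delta_e$. The terms with $\delta_e$ are $O(h^{s_e+s_m}+\tau)$. Corollary 1 now yields

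$$|\Psi_Q-P_Qf_\theta|\lesssim h^{s_*}.\tag{19}$$

*Part 3: Estimating $\Psi_Q$.* The Gram matrices, the starting values, the successive polynomial coefficients and $\Psi_Q$ form a fixed sequence of nested means.

For small $h$, each operation in this sequence is applied to arguments in a fixed compact subset of its smooth domain. Replace each operation by a smooth compactly supported function that agrees with it near that subset, and apply a smooth cutoff outside a large ball of coefficients. This leaves $\Psi_Q$ and its derivative $\psi_Q$ unchanged. Lemma 1 then applies, with constants common to all cubes and all laws in $\mathcal H$.

Let $t$ be the coefficient vector of $\theta^*$. As in (9),

$$\Psi_Q+\psi_Q(o)=f_{\theta^*}(o)+(P_Q\partial_tf_{\theta^*})\,\dot t(o),$$

where $\dot t$ is bounded. By Corollary 1, the conditional mean of $f_{\hat\theta}$ has zero gradient in $\hat\theta$ at $\hat\theta=\theta$. Since $\theta^*-\theta\to0$ uniformly, it follows that

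$$\Psi_Q+\psi_Q(o)=f_\theta(o)+o(1)\quad\text{uniformly}.\tag{20}$$

*Part 4: Combining the cubes.* Let $n_Q$ be the number of observations in $Q$. By a Chernoff bound, all $n_Q\gtrsim n^\nu$ with probability tending to one. Take a fixed $K>1/(2\nu)$, let $\hat\Psi_Q$ be the estimator of Lemma 1, and set it to zero if $n_Q<K$. Define

$$\hat\Psi=\sum_Q\frac{n_Q}n\hat\Psi_Q=\mathrm P_n\tilde f+\sum_Q\frac{n_Q}n\varrho_Q,$$

where $\tilde f=\Psi_Q+\psi_Q$ on $\{X\in Q\}$.

Given the cube memberships, the $\varrho_Q$ are independent. On the event above, the last sum has conditional mean $O(n^{-\nu K})$ and conditional variance $O(h^{-d}/n^2)$. It is therefore $o_p(n^{-1/2})$.

By (19), $\mathrm P(\tilde f-f_\theta)=O(h^{s_*})$. By (20), $(\mathrm P_n-\mathrm P)(\tilde f-f_\theta)=o_p(n^{-1/2})$. Thus $\hat\Psi=\mathrm P_nf_\theta+o_p(n^{-1/2})$ uniformly over $\mathcal H$, and the ratio of its two coordinates is efficient.

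For a constant propensity score, take $s_e\ge d/2$. ∎

## E Proofs for Sections 4 and 5 – Necessity

**Proof of Propositions 3(ii) and 5(ii).** Parts 1–4 are shared. We build a pair of priors for each monomial in the expansion of (7). Throughout, $X$ is uniform on $[0,1]^d$.

*Part 1: A point at which every monomial is present.* For a constant $\theta^\circ$, put $\Delta^\circ=m^\circ-\mu_{0c}^\circ$ and

$$F(\theta)=\pi_c(m-\mu_{0c}-\Delta^\circ),\qquad \beta(\theta)=\mathrm E_\theta[N(O;\theta^\circ)-\Delta^\circ D(O;\theta^\circ)\mid X]-F(\theta).$$

Then $F(\theta^\circ)=0$ and $\Delta_c-\Delta^\circ=\mathrm E[F(\theta(X))]/\mathrm E[\pi_c]$. The function $\beta$ is given by (3) and (4), and has zero gradient at $\theta^\circ$.

We claim that, for each monomial of (7), the corresponding Taylor coefficient of $\beta$ at $\theta^\circ$ is not identically zero as a function of $\theta^\circ$. In this part, expressions are evaluated at $\theta^\circ$.

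Monomials without $e$ come from $R$. For links, the claim follows from Proposition 1. For SMDe, let $z$ be the increment of $\log a$, so that $d\pi=w(z+gt-gby/\sigma)$. By (6), the quadratic part of $(1+\eta^2w)R/w$ is

$$-zt-(1-\pi)\eta\,zy+g\Big[\frac b\sigma+(3\pi-1)\eta\Big]ty+g\Big[1+\pi\eta^2+(1-\pi)\frac{\eta b}\sigma\Big]y^2.$$

Its $t^3$ coefficient is $-(1-2\pi)g^2/2$. None of these coefficients vanishes identically.

For monomials with $e$, we use

$$\partial_MG_c\cdot dM=\pi_c\,d\mu_{0c}+w_c(\mu_{01}-\mu_{00})\,d\pi,\qquad w_1=1-w_0\in(0,1).\tag{21}$$

To check (21), first hold $\pi$ fixed, in which case both sides equal $dG_c$. Next vary $\pi$ alone, holding $b$ and $\sigma$ fixed. For links this gives $w_1=\lambda$. For SMDe, (13) gives

$$w_1=\lambda_1+\lambda_2(\mu_{01}+b)=\frac{1+\alpha_1+\alpha_0}2=\frac12+\frac{2\pi-1}{2(1+\eta^2w)}.$$

The case $c=0$ follows from $G_0+G_1=\mu_0$.

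Now differentiate (3) and (4), using $G_c=\pi_c\mu_{0c}$ and (21). For $j\ne e$,

$$\begin{aligned}e(1-e)\,\partial_e\partial_j\beta&=(1-e)\pi_c\,\partial_j(m-\mu_{0c})+\partial_MG_c\cdot\partial_jM\\&=(1-e)\pi_c\,\partial_jm+e\pi_c\,\partial_j\mu_{0c}+w_c(\mu_{01}-\mu_{00})\,\partial_j\pi.\end{aligned}$$

This is affine in $e$. Its slope is nonzero for $j=m,b$. For $j=a,\sigma$, its intercept is not identically zero because $\mu_{01}\not\equiv\mu_{00}$ and $\partial_j\pi\not\equiv0$. This proves the claim.

All the coefficients are analytic. We can therefore fix an interior point $\theta^\circ$ of $\mathcal K$ at which none vanishes.

*Part 2: A family with finite support.* For $\theta$ near $\theta^\circ$, draw $Z$ independently of $(C,Y_0,Y_1)$. Let $Y_1$ take two fixed values, with mean $m$, in stratum $c$. Let it be constant in the other stratum.

Under A4-T, let $Y_0$ take two fixed values, with stratum means $b$ and $T(b)$.

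Under A4-SMDe, use the three values $y_0$ and $y_0\pm y_1$, where $y_0=b^\circ+\eta\sigma^\circ/2$. At $\theta^\circ$, the stratum laws must have first moments $\pm\eta\sigma^\circ/2$ and second moment $m_2=(\sigma^\circ)^2(1+\eta^2/4)$ about $y_0$. Their probabilities are

$$1-\frac{m_2}{y_1^2}\qquad\text{and}\qquad\frac12\Big(\frac{m_2}{y_1^2}\pm\frac{\eta\sigma^\circ}{2y_1}\Big).$$

These are positive when $y_1$ slightly exceeds $\sqrt{m_2}$. By continuity, the same support works near $\theta^\circ$. A6 permits all these choices.

The response $(Z,ZC,Y)$ now has finitely many values. Their probabilities $\mathsf p(\cdot\mid\theta)$ are smooth, bounded away from zero, and affine in

$$\omega(\theta)=\big(e,\ e\pi_c,\ e\pi_cm,\ (1-e)M\big).$$

The map $\omega$ is a local diffeomorphism, and $F+\beta$ is affine in $\omega$. Also $\varphi$ is bounded, and the variation of $Y_1$ in stratum $c$ keeps its variance away from zero.

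*Part 3: Perturbations with the same average law.* Let $\phi$ be a uniform angle and $\iota_j$ the unit vector of coordinate $j$. We use three pairs of perturbations $u_\pm(\phi)$, each with a size $\delta$.

- **(I)** For a monomial $\delta_i\delta_j$, take $u_\pm=(t_1\iota_i\pm t_2\iota_j)\cos\phi$ and $\delta=t_1t_2$. Label the coordinates so that $t_2\le t_1$.
- **(II)** For $\delta_b^3$, take $u_\pm=\pm t\,\iota_b(\cos\phi+\cos2\phi)$ and $\delta=t^3$.
- **(III)** Also for $\delta_b^3$, take $u_-=0$. Let $u_+=t_0\iota_b$ on an arc of probability $\delta$, and $u_+=0$ elsewhere. Here $t_0$ is small and fixed, with $\beta(\theta^\circ+t_0\iota_b)\ne0$.

Let $t_1$, $t$ or $\delta$ tend to zero, respectively. For smooth $f$,

$$\mathrm Ef(\theta^\circ+u_+)-\mathrm Ef(\theta^\circ+u_-)=\delta\times\begin{cases}\partial_i\partial_jf(\theta^\circ)+o(1)&\text{(I)},\\ \tfrac14\partial_b^3f(\theta^\circ)+o(1)&\text{(II)},\\ f(\theta^\circ+t_0\iota_b)-f(\theta^\circ)&\text{(III)}.\end{cases}\tag{22}$$

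In (I), the symmetry of $\cos\phi$ turns the left side into an average of mixed second differences. In (II), $\cos\phi+\cos2\phi$ has mean zero and third moment $3/4$.

The map $v\mapsto\mathrm E\omega(\theta^\circ+u_++v)$ converges in $C^1$ to $v\mapsto\omega(\theta^\circ+v)$. By (22) and the inverse function theorem, there is a constant vector $v=O(\delta)$ such that

$$\theta_+=\theta^\circ+u_++v\quad\text{and}\quad\theta_-=\theta^\circ+u_-\quad\text{satisfy}\quad\mathrm E\omega(\theta_+)=\mathrm E\omega(\theta_-).\tag{23}$$

The $e$ component of $v$ is zero, because $e$ is a coordinate of $\omega$ and the $e$ components of $u_\pm$ have mean zero.

By (23), $F+\beta$ has the same mean under $\theta_+$ and $\theta_-$. Since $\nabla\beta(\theta^\circ)=0$, adding $v$ changes the mean of $\beta$ by $O(|v|(\mathrm E|u_+|+|v|))=o(\delta)$. Part 1 and (22) therefore give

$$|\mathrm EF(\theta_+)-\mathrm EF(\theta_-)|\asymp\delta.$$

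Both of these means are $o(1)$, and the two means of $\pi_c$ differ by $O(\delta)$. Consequently,

$$\Delta_\pm=\Delta^\circ+\frac{\mathrm EF(\theta_\pm)}{\mathrm E\pi_c(\theta_\pm)}\qquad\text{satisfy}\qquad|\Delta_+-\Delta_-|\asymp\delta.\tag{24}$$

*Part 4: The priors.* Fix a smooth function $\chi$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. With independent uniform angles $U_z$, $z\in\mathbb Z^d$, put

$$\Phi(x)=\sum_zU_z\,\chi(x/h-z).$$

The prior $\Pi_\pm$ sets $\theta(x)=\theta_\pm(\Phi(x))$. The field $\Phi$ has three properties.

- At each $x$ some coefficient equals one, so $\Phi(x)$ is uniform as an angle.
- Its restrictions to sets more than $3h$ apart in the maximum norm are independent.
- Its derivatives of order $l$ are $O(h^{-l})$.

By the first two properties and Chebyshev's inequality, under $\Pi_\pm$,

$$\Delta_c-\Delta_\pm=O_p\big(h^{d/2}\sup|u_\pm|\big).\tag{25}$$

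Join two observations when their covariates are within $3h$ in the maximum norm. Given the covariates, the responses in different connected components are independent under both mixtures. By (23), an isolated observation has the same conditional law under both.

*Part 5: Conclusion for Proposition 3(ii).* Select the largest term in the expansion of $\varepsilon_p$. Use (I) for a quadratic monomial. For the term $\kappa r_b^{\min(p,3)}$, use (II) if $p\ge3$ and (III) if $p<3$. With a small constant $c_0$, set

$$\delta=c_0\min\{\varepsilon_p,\min\nolimits_{j\ne e}r_j\}.$$

Then $|v_j|\le r_j/2$ for every $j$. In (I) and (II), the amplitudes can be chosen so that $|u_{\pm,j}|\le r_j/2$. In (III), the perturbed set has measure at most $2\delta$ with prior probability tending to one as $h\to0$. On that event its contribution to the $L_p$ norm is at most $|t_0|(2\delta)^{1/p}\le r_b/2$.

No smoothness is required, so for each $n$ we may take $h$ as small as we wish. We may thus ensure that the priors give $\mathcal P_n$ probability tending to one, that (25) is $o_p(\delta)$, and that

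$$\mathrm{TV}_n\le\mathrm P(\text{some pair is joined})\le n^2(6h)^d\to0.$$

Lemma 3(i) and (24) give the error bound. If $\varepsilon_p\ne o(n^{-1/2})$, then $\sqrt n\,\delta$ is bounded away from zero along a subsequence. Lemma 3(ii) then rules out efficiency.

*Part 6: Conclusion for Proposition 5(ii).* Select a monomial that attains $s_*$. Use (I) or (II), with amplitude $c_0h^{s_j}$ in coordinate $j$, so that $\delta\asymp h^{s_*}$. Because $v$ is constant, the derivative bounds on $\Phi$ place both priors in $\mathcal H$ for small $c_0$ and $h$.

Consider a component with $k\ge2$ observations. Without $v$, the mixture probability of given responses is

$$\mathrm E\prod_{i=1}^k\mathsf p\big(o_i\mid\theta^\circ+u_\pm(\Phi(X_i))\big).$$

Regard this as a function of the amplitudes. Its derivatives up to order three are bounded by $c_1^k$, for a constant $c_1$ that may change from line to line. Its gradient at zero vanishes, because each $u_\pm(\Phi(X_i))$ has mean zero.

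In (I), changing the sign of $t_2$ therefore changes the probability by at most $c_1^kt_2(t_1+t_2)\le2c_1^k\delta$. In (II), changing the sign of $t$ changes it by at most $c_1^kt^3$. Restoring $v$ changes it by at most $c_1^k\delta$.

There are at most $c_1^k$ possible response vectors, each with probability at least $c_1^{-k}$. The squared Hellinger distance for the component is thus at most $c_1^k\delta^2$.

Every component contains a spanning tree. By Cayley's formula, the expected number of components of size $k$ is at most $\binom nk k^{k-2}(6h)^{d(k-1)}$. Squared Hellinger distance is subadditive over independent components, and the covariates have the same law under both mixtures. Hence, when $nh^d$ is below a small constant,

$$\mathrm{TV}_n^2\lesssim\delta^2\sum_{k\ge2}c_1^k\binom nk k^{k-2}(6h)^{d(k-1)}\lesssim n^2h^d\delta^2.$$

Take $h=(Kn)^{-2/(d+2s_*)}$ with $K$ a large constant. Since $s_*\le d/2$, we have $nh^d\le1/K$, and (25) is $o_p(\delta)$. With constants free of $K$,

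$$\mathrm{TV}_n\lesssim\frac1K,\qquad|\Delta_+-\Delta_-|\gtrsim(Kn)^{-2s_*/(d+2s_*)}\ge(Kn)^{-1/2}.$$

Lemma 3(i) gives the error bound. If an efficient estimator existed, Lemma 3(ii) would give $K^{-1/2}\lesssim K^{-1}$, which is false for large $K$.

For monomials without $e$, both priors keep $e\equiv e^\circ$, and the coefficients in Part 1 do not depend on $e^\circ$. This proves the statement for trials. ∎
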